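\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tmat}{{\cal T}_{\mathrm{mat}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}

\title{A Logarithmic Law for the Accumulated Rank\\ in Cascading Low-rank Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cascading low-rank fitting represents the derivatives of a weight matrix $W(t)$ by accumulating the low-rank adapters $L_i=W^{(i-1)}-W^{(i)}$. We ask how much rank a cascade can accumulate. A sum of $k$ unrelated matrices of rank $r$ can have rank $kr$. We prove that for every smooth $W$, in every dimension, $k$ consecutive adapters of rank at most $r$ sum to a matrix of rank $O(r\log k)$, and that the logarithm is necessary.

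When the cascade terminates, that is, when $L_{k+1}=0$, we prove the sharp inequality
\[
\rank(L_1+\dots+L_k)\le\sum_{i=1}^k w_i\rank(L_i),
\]
where $w_i$ is the central second difference of $\frac12x\log_2x$ at $i$. This determines the largest possible ratio of accumulated rank to adapter rank: it is $\frac12\log_2(k+1)$, up to an additive $0.73$. In contrast, a sum over non-consecutive orders can have rank $\Omega(r\sqrt k)$. Finally, we give a linear-space data structure that answers range queries on a cascade through products of inner dimension $O(r\log k)$.
\end{abstract}

\section{Introduction}

Flow matching \cite{flow} learns the velocity of a trajectory from noise to data, and its high-order variants \cite{shl} learn further derivatives as well. There are two natural ways to let these derivatives share one weight matrix $W(t)$. Standard LoRA \cite{lora} gives each order its own adapter, so that order $k$ must store $W-W^{(k)}$. Song's cascading low-rank fitting \cite{song} stores only the differences between consecutive orders, and recovers $W-W^{(k)}$ by adding up $k$ of them. How large must a standard adapter be in order to reproduce a cascade of rank-$r$ adapters? Subadditivity of rank gives the bound $kr$, and we know of no better general bound in earlier work. Song studies the ranks of the individual adapters. Under the linear decomposability assumption of that paper, all adapters share one column space, so no rank accumulates. We show that without any structural assumption, the right factor is $\log k$.

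\begin{definition}[cascade]
Let $W(t)$ be a smooth real $n\times n$ matrix function on an open interval. Its adapters and their accumulated sums are
\[
L_i=W^{(i-1)}-W^{(i)}\quad(i\ge1),\qquad S_k=L_1+\dots+L_k=W-W^{(k)}.
\]
The rank of a matrix function is its largest rank over all $t$, and we write $r_i=\rank(L_i)$. The cascade terminates at $k$ if $L_{k+1}=0$.
\end{definition}

For analytic functions this rank is the generic rank. We have $L_{i+1}=L_i'$, and every smooth $L_1$ occurs, since we can solve $W-W'=L_1$. The cascade terminates at $k$ exactly when $W$ is $e^tC$ plus a polynomial of degree less than $k$, with $C$ constant, and then $S_k$ is that polynomial. The explicit ODE solutions in \cite{song} have this form. Throughout, $L_i=0$ for $i\le0$ and $x_+=\max\{x,0\}$.

Let $r=\max_{i\le k}r_i$. Theorem~\ref{thm:general} shows that $\rank(S_k)\le18r\log_2k$ for every cascade and every $k\ge2$. Theorem~\ref{thm:sharp} gives the sharp inequality for terminating cascades. Lemma~\ref{lem:sparse} shows that the orders in the sum have to be consecutive. Theorem~\ref{thm:ds} uses the logarithmic bound to remove the dense $n\times n$ matrices from the range query structure of \cite{song}.

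Our tools come from the theory of rational matrices. We use the relation between block Toeplitz ranks and the local Smith form \cite{vdv,nv}, and we balance poles against zeros in the spirit of the index sum theorem \cite{vvk}. The dyadic partition in Section~\ref{sec:general} is the one familiar from hierarchical matrices \cite{hack}, and the null vectors in Section~\ref{sec:sharp} are Hermite--Pad\'e approximants \cite{bl}. The two new ingredients, Lemmas~\ref{lem:poles} and~\ref{lem:product}, exploit the fact that the blocks are successive derivatives. We first recall the local Smith form.

\begin{fact}[local Smith form]\label{fac:smith}
Let $K$ be a field, and let $M(c)=\sum_{j\ge0}M_jc^j\in K[[c]]^{n\times n}$ have rank $s$ over $K((c))$. Multiplying on both sides by matrices invertible over $K[[c]]$ brings $M$ to the form $\diag(c^{\sigma_1},\dots,c^{\sigma_s},0,\dots,0)$, for unique integers $0\le\sigma_1\le\dots\le\sigma_s$. For $q\le s$, the least order of vanishing of a $q\times q$ minor of $M$ is $\sigma_1+\dots+\sigma_q$. Moreover, with $M_j=0$ for $j<0$,
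\[
\rank\,[M_{a-b}]_{0\le a,b<d}=\sum_{l=1}^s(d-\sigma_l)_+\le ds.
\]
\end{fact}

The last formula holds because this Toeplitz matrix represents multiplication by $M$ modulo $c^d$. For a cascade, define
\[
T_d=[L_{a-b+1}]_{0\le a,b<d},\qquad \rho_d=\sum_{i=1}^d(d+1-i)\,r_i.
\]
Both upper bounds rest on the following lemma, which says that a large nonsingular submatrix of $T_d$ cannot lie far below the diagonal.

\begin{lemma}[pole counting]\label{lem:poles}
Fix $t$. Suppose that $T_d(t)$ has a nonsingular $q\times q$ submatrix whose rows lie in the block rows $a_1,\dots,a_q$ and whose columns lie in the block columns $b_1,\dots,b_q$, listed with repetition. Then
\[
\sum_{l=1}^q(a_l-b_l+1)\le\rho_d.
\]
\end{lemma}

\begin{proof}
Form a rational matrix $R(z)$ from $T_d(t)$ by replacing each block $L_j(t)$, $j\ge1$, with
\[
\frac{L_j(t)}{(z-1)(z-2)\cdots(z-j)}=\sum_{i=1}^j\frac{(-1)^{j-i}L_j(t)}{(i-1)!\,(j-i)!}\cdot\frac1{z-i}.
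\]
Thus $R(z)=\sum_{i=1}^dZ_i/(z-i)$. The residue $Z_i$ is supported on the block rows $a\ge i-1$ and the block columns $b\le d-i$. There, $(i-1)!\,Z_i$ is the Toeplitz matrix, with $d+1-i$ block rows, of the formal series
\[
\sum_{m\ge0}\frac{(-c)^m}{m!}L_{i+m}(t).
\]
This is the Taylor series of $L_i(t-c)$. All minors of $L_i$ of size $r_i+1$ vanish identically, and hence so do their Taylor series. Fact~\ref{fac:smith} gives $\rank(Z_i)\le(d+1-i)r_i$.

Let $f(z)$ be the minor of $R(z)$ on the given rows and columns. After constant row operations, at most $\rank(Z_i)$ of these rows have a pole at $z=i$, and these poles are simple. Hence $f$ has at most $\rho_d$ finite poles, counted with multiplicity.

Now multiply the $l$-th row by $z^{a_l+1}$ and the $l$-th column by $z^{-b_l}$, and let $z\to\infty$. The limit is the given nonsingular submatrix of $T_d(t)$. So $f$ is nonzero, and the degree of its denominator exceeds that of its numerator by exactly $\sum_l(a_l-b_l+1)$. This excess is at most the number of finite poles.
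\end{proof}

\paragraph{A logarithmic factor is necessary}
Song uses the matrix $[t^{a+b}]$ to show that ranks can increase under differentiation \cite{song}. We combine copies of it at all dyadic sizes, so that the ranks of the large copies rise as those of the small copies fall.

\begin{lemma}[lower bound]\label{lem:lower}
\leavevmode
\begin{enumerate}
\item The cascade with $L_1=[t^{a+b}]_{0\le a,b<m}$ terminates at $2m-1$. It has $r_i=(2m-i)_+-2(m-i)_+$ and $\rank(S_{2m-1})=m$.
\item For $r=2^h$ with $h\ge0$, there is a cascade that terminates at $2r-1$, has $r=r_1\ge r_2\ge\cdots$, and satisfies $\rank(S_{2r-1})=r(1+h/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1. We have $L_1=uu^\top$ for $u(t)=[1,t,\dots,t^{m-1}]^\top$. By the binomial theorem, $u(t+s)=E(t)u(s)$ for an invertible matrix $E(t)$. Therefore $L_i(t)=E(t)L_i(0)E(t)^\top$. The matrix $L_i(0)$ has the entry $(i-1)!$ on the antidiagonal $a+b=i-1$ and zeros elsewhere, which gives the formula for $r_i$. The sum $S_{2m-1}(0)=[(a+b)!]=\int_0^\infty u(s)u(s)^\top e^{-s}\,\mathrm{d}s$ is positive definite.

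Part 2. Take the direct sum of one block of size $r$ and, for each $0\le j<h$, of $2^{h-1-j}$ blocks of size $2^j$. The accumulated rank is the total size $r+hr/2$. For $i\ge1$, the contributions of the smaller blocks to $r_i$ telescope:
\[
\sum_{j=0}^{h-1}\Big(2^{h-1-j}(2^{j+1}-i)_+-2^{h-j}(2^j-i)_+\Big)=(r-i)_+.
\]
Adding the large block gives $r_i=(2r-i)_+-(r-i)_+=\min\{r,(2r-i)_+\}$.
\end{proof}

\subsection{Accumulated rank of general cascades}\label{sec:general}

A $d\times d$ array of rank-$r$ blocks may have rank $d^2r$. For the Toeplitz arrays of a cascade, Lemma~\ref{lem:poles} reduces this to $O(dr)$ away from the first orders.

\begin{lemma}[square blocks]\label{lem:square}
For $d\ge1$ and $m\ge2$, let $H_{m,d}=[L_{md+a-b+1}]_{0\le a,b<d}$. Then
\[
\rank(H_{m,d})\le\frac1{d+2}\sum_{i=1}^{3d}(3d+1-i)\,r_{(m-2)d+i}.
\]
\end{lemma}

\begin{proof}
The function $W^{((m-2)d)}$ has the adapters $L_{(m-2)d+i}$, $i\ge1$. In its matrix $T_{3d}$, the array $H_{m,d}$ occupies the block rows $2d\le a<3d$ and the block columns $0\le b<d$. There we have $a-b+1\ge d+2$. Apply Lemma~\ref{lem:poles} to a largest nonsingular submatrix of $H_{m,d}(t)$.
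\end{proof}

\begin{theorem}[positive result, logarithmic law]\label{thm:general}
Let $k\ge2$ and $r=\max_{i\le k}r_i$. Every cascade satisfies
\[
\rank(S_k)\le18\,r\log_2k
\qquad\text{and}\qquad
\rank(S_k)\le60\sum_{i=1}^k\Big(\frac1i+\frac1{k+1-i}\Big)r_i.
\]
\end{theorem}

\begin{proof}
Fix $t$, let $s=\rank(S_k(t))$, and let $N\ge k$ be a power of two. Let $\mathcal B$ be the matrix of multiplication by $\sum_{i=1}^kL_i(t)c^{i-1}$ on vector polynomials in $c$ of degree less than $N$. Its block $(a,b)$, for $0\le b<N$, is $L_{a-b+1}(t)$ if $1\le a-b+1\le k$, and zero otherwise. Some $s$ columns of the multiplier are independent at $c=1$, hence independent over $\R(c)$. So $\mathcal B$ is injective on the polynomials supported on these $s$ coordinates, and $\rank(\mathcal B)\ge Ns$.

\textbf{Partition of the band.}
For a power of two $d\le N$, a dyadic square of side $d$ and offset $m$ is a set of block positions of the form
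\[
\{(a,b):\ (j+m)d\le a<(j+m+1)d,\ \ jd\le b<(j+1)d\},\qquad 0\le j<N/d.
\]
Call it good if $m\ge2$ and $(m+1)d\le k$. The restriction of $\mathcal B$ to a good square is $H_{m,d}(t)$. The good squares of side $1$ are the positions with $3\le a-b+1\le k$. Since dyadic squares are nested or disjoint, the maximal good squares partition these positions.

A good square lies in a square of side $2d$ and offset $\lfloor m/2\rfloor$ or $\lceil m/2\rceil$. The larger square is good whenever $m\ge4$ and $(m+3)d\le k$. Thus a maximal good square has
\begin{equation}\label{eq:offsets}
m\in\{2,\ 3,\ \lfloor k/d\rfloor-2,\ \lfloor k/d\rfloor-1\}.
\end{equation}
There are $N/d$ squares of each side and offset, and the two remaining diagonals have total rank at most $N(r_1+r_2)$. By subadditivity of rank,
\begin{equation}\label{eq:partition}
s\le r_1+r_2+\sum_{d,m}\frac{\rank(H_{m,d})}d,
\end{equation}
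where the sum is over the good pairs $(d,m)$ that satisfy \eqref{eq:offsets}.

\textbf{First bound.}
For a good pair, Lemma~\ref{lem:square} involves only orders up to $k$, and it gives
\[
\rank(H_{m,d})\le\frac{3d(3d+1)}{2(d+2)}\,r\le\frac92\,dr.
\]
Since $d\le k/3$, at most $\log_2(2k/3)$ sides occur. Hence $s\le2r+18r\log_2(2k/3)\le18r\log_2k$.

\textbf{Second bound.}
Lemma~\ref{lem:square} also gives $\rank(H_{m,d})\le3\sum_{(m-2)d<i\le(m+1)d}r_i$. For the first two offsets in \eqref{eq:offsets}, these indices satisfy $i\le4d$. For the last two, they satisfy $k+1-i\le5d$. The sum of $1/d$ over the powers of two $d\ge x$ is at most $2/x$. So the sum in \eqref{eq:partition} gives $r_i$ a total coefficient of at most $48/i+60/(k+1-i)$. Adding $r_1+r_2$ completes the proof.
\end{proof}

Applying the theorem to a derivative of $W$ gives the same bounds for any $k$ consecutive adapters.

\subsection{Sharp bound for terminating cascades}\label{sec:sharp}

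Let $\phi(x)=\frac12x\log_2x$, with $\phi(0)=0$, and define
\[
w_i=\phi(i+1)-2\phi(i)+\phi(i-1)=\frac1{2\ln2}\int_{-1}^1\frac{1-|y|}{i+y}\,\mathrm{d}y\qquad(i\ge1).
\]
Thus $w_1=1$, $w_2\approx0.377$, $w_3\approx0.245$, and $w_i\sim1/(2i\ln2)$.

\begin{fact}[properties of the weights]\label{fac:weights}
The sequence $w_i$ is positive and decreasing, and the following hold.
\begin{enumerate}
\item The numbers $\lambda_d=w_d-2w_{d+1}+w_{d+2}$ are nonnegative, and $\sum_{d\ge1}\lambda_d(d+1-i)_+=w_i$.
\item We have $w_i-w_{2i}=\frac12(w_{2i-1}+w_{2i+1})$.
\item The sums $\eta_\sigma=\sum_{\sigma/2<i\le\sigma}w_i$ satisfy $\eta_\sigma+\eta_{\sigma+1}\ge1$ for every integer $\sigma\ge0$.
\end{enumerate}
\end{fact}

\begin{proof}
The integral shows that $w_i$ is positive, decreasing and convex, and tends to zero. Part 1 follows by telescoping twice. Since $\phi(2x)=2\phi(x)+x$, we have
\[
w_{2i-1}+2w_{2i}+w_{2i+1}=\phi(2i+2)-2\phi(2i)+\phi(2i-2)=2w_i,
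\]
which is Part 2. For Part 3, note that $\eta_{\sigma+2}-\eta_\sigma=w_{\sigma+1}+w_{\sigma+2}-w_{\lfloor\sigma/2\rfloor+1}$. By Part 2,
\[
\eta_{2m+2}-\eta_{2m}=\tfrac12(w_{2m+1}-w_{2m+3})=\eta_{2m+1}-\eta_{2m+3},
\]
and this number is positive. Therefore $\eta_{2m+1}+\eta_{2m+2}\ge\eta_{2m}+\eta_{2m+1}=\eta_0+\eta_1=1$.
\end{proof}

For the rest of this subsection, the cascade terminates at $k$. Its adapters are then polynomials in $t$, and their ranks are ranks over $K=\R(t)$. Put
\[
M(c)=\sum_{i\ge1}L_i\,c^{i-1}\in K[c]^{n\times n}.
\]
Then $M(1)=S_k$, and $T_d$ is the Toeplitz matrix of $M$ for every $d$.

\begin{definition}[null vectors]
Let $\alpha\ge0$ be an integer. A row vector $Q\in K[c]^n$ is $\alpha$-null if $Q(0)\ne0$ and $c^{\alpha+\deg Q}$ divides $QM$. A column vector $P\in K[c]^n$ is $\alpha$-null if $P(0)\ne0$ and $c^{\alpha+\deg P}$ divides $MP$. Here degrees and evaluation at $0$ refer to $c$.
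\end{definition}

For a general matrix polynomial, $QMP$ need only vanish to the larger of the orders of $QM$ and $MP$. For a cascade, the two conditions reinforce each other.

\begin{lemma}[orders add]\label{lem:product}
If the row $Q$ is $\alpha$-null and the column $P$ is $\beta$-null, then $c^{\alpha+\beta}$ divides $QMP$.
\end{lemma}

\begin{proof}
Let $\mu=\deg Q$ and $\nu=\deg P$. After clearing denominators, write $Q=\sum_{j=0}^\mu q_j(t)c^j$ and $P=\sum_{l=0}^\nu p_l(t)c^l$ with polynomial coefficients. Both $c^{\alpha+\mu}$ and $c^{\beta+\nu}$ divide $QMP$, so we may assume that $\mu<\beta$ and $\nu<\alpha$. Consider the polynomial
\[
G(x,y,u)=\sum_{j=0}^\mu\sum_{l=0}^\nu q_j(x)\,L_{\mu+\nu-j-l+1}(u)\,p_l(y).
\]
All subscripts of $L$ are positive, so applying $\partial_u^m$ raises each of them by $m$. If we then set $u=x$, the sum over $j$ becomes the coefficient of $c^{\mu+\nu+m-l}$ in $QM$, evaluated at $t=x$. This coefficient is zero when $m<\alpha-\nu$. Hence $(u-x)^{\alpha-\nu}$ divides $G$. By symmetry, $(u-y)^{\beta-\mu}$ divides $G$.

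These two factors are coprime, so their product divides $G$. It follows that $(\partial_u^mG)(t,t,t)=0$ for $0\le m<\alpha+\beta-\mu-\nu$. This value is the coefficient of $c^{\mu+\nu+m}$ in $QMP$. The coefficients of degree below $\mu+\nu$ vanish too, because $\mu+\nu<\mu+\alpha$.
\end{proof}

\begin{theorem}[positive result, sharp inequality]\label{thm:sharp}
Every cascade that terminates at $k$ satisfies
\[
\rank(S_k)\le\sum_{i=1}^kw_ir_i.
\]
Equality holds for all direct sums of the cascades in Part 1 of Lemma~\ref{lem:lower}. The supremum $\gamma_k$ of $\rank(S_k)/\max_ir_i$, over all dimensions and all cascades with $L_1\neq0$ that terminate at $k$, satisfies
\[
\tfrac12\log_2(k+1)<\gamma_k<\tfrac12\log_2(k+1)+0.73.
\]
\end{theorem}

\begin{proof}
Restrict $W$ to the rows and columns of a largest nonsingular submatrix of $S_k$. This does not increase any $r_i$. So we may assume that $\det M\ne0$, and we must prove $n\le\sum_iw_ir_i$. Let $\sigma_1\le\dots\le\sigma_n$ be the exponents of $M$ from Fact~\ref{fac:smith}, and put
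\[
\tau_d=\rank(T_d)=\sum_{l=1}^n(d-\sigma_l)_+,\qquad\tau_0=0.
\]
We will show that each exponent contributes at least $1$ to $\sum_iw_ir_i$.

\textbf{Step 1: There are few null vectors.}
Let $F^x\subseteq K^n$ be the span of $Q(0)$ over all $x$-null rows $Q$. These spaces decrease with $x$, and constant rows show that $F^0=K^n$. Multiplying $QM$ by the adjugate of $M$ shows that $F^x=0$ for $x>\sum_l\sigma_l$. Extending a basis from the smallest space to the largest, we find integers $0\le\alpha_1\le\dots\le\alpha_n$ and $\alpha_l$-null rows $Q_l$ such that $\{Q_l(0):\alpha_l\ge x\}$ is a basis of $F^x$ for every $x$. Choose $\beta_1\le\dots\le\beta_n$ and columns $P_l$ in the same way, and put
\[
Y_x=\#\{l:\alpha_l\le x\}+\#\{l:\beta_l\le x\}.
\]
The matrix with rows $Q_l$ and the matrix with columns $P_l$ are invertible at $c=0$. So $[Q_jMP_l]_{j,l}$ has the same exponents as $M$. By Lemma~\ref{lem:product}, its $(j,l)$ entry is divisible by $c^{\alpha_j+\beta_l}$. Its $q\times q$ minors therefore give $\sum_{l\le q}\sigma_l\ge\sum_{l\le q}(\alpha_l+\beta_l)$. Taking $q=\#\{l:\sigma_l<2x\}$, we obtain
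\[
\tau_{2x}=\sum_{l\le q}(2x-\sigma_l)\le\sum_{l=1}^n\big((x-\alpha_l)_++(x-\beta_l)_+\big)=\sum_{y=0}^{x-1}Y_y.
\]
Write $Y_x=\tau_{2x+2}-\tau_{2x}+\varepsilon_x$. We have shown that all partial sums of $\varepsilon_0,\varepsilon_1,\dots$ are nonnegative. Also $\varepsilon_x=0$ for large $x$, where $Y_x=\tau_{2x+2}-\tau_{2x}=2n$.

\textbf{Step 2: The last rows and first columns of $T_d$ have large rank.}
For $0\le x<d$, let $\row(x,d)$ be the rank of the block rows $a\ge x$ of $T_d$, and let $\col(x,d)$ be the rank of its block columns $b\le d-1-x$.

Encode a linear dependence $(v_a)_{x\le a<d}$ among these rows as $Q=\sum_av_ac^{d-1-a}$. The dependences are exactly the rows $Q$ with $\deg Q\le d-1-x$ and $c^d\mid QM$. If such a row is $c^j\widetilde Q$ with $\widetilde Q(0)\ne0$, then $\widetilde Q$ is $(x+1)$-null. So the lowest nonzero coefficient of a dependence lies in $F^{x+1}$. There are $d-x$ possible values of $j$, so the space of dependences has dimension at most $(d-x)\dim F^{x+1}$. Thus
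\[
\row(x,d)\ge(d-x)\cdot\#\{l:\alpha_l\le x\}.
\]

Next let $x<d'\le d$. The first $d'$ block rows of $T_d$ are those of $T_{d'}$, padded with zeros. Appending the remaining block rows to a subset of them raises the rank at least as much as appending to all of them. Hence $\row(x,d)-\row(x,d')\ge\tau_d-\tau_{d'}$.

Transposing and reversing the order of the blocks gives both inequalities for $\col$, with $\beta_l$ in place of $\alpha_l$. We use them with $d'=d_x:=\min\{d,2x+1\}$ and get
\begin{equation}\label{eq:rowcol}
\row(x,d)+\col(x,d)\ge2\tau_d-2\tau_{d_x}+(d_x-x)Y_x.
\end{equation}

\textbf{Step 3: Count poles.}
Choose a basis of the rows of $T_d$ greedily from the bottom, and a basis of its columns greedily from the left. A row basis and a column basis meet in a nonsingular submatrix, which stays nonsingular at some real $t$. It has size $\tau_d$, and its block indices satisfy
\[
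\sum_l(a_l+1)=\sum_{x=0}^{d-1}\row(x,d),\qquad\sum_l(d-b_l)=\sum_{x=0}^{d-1}\col(x,d).
\]
Lemma~\ref{lem:poles} and \eqref{eq:rowcol} now give
\begin{equation}\label{eq:rho}
\rho_d\ge\sum_{x=0}^{d-1}\big(\row(x,d)+\col(x,d)-\tau_d\big)\ge g_d+\sum_{x=0}^{d-1}(d_x-x)\varepsilon_x,
\end{equation}
where
\[
g_d=\sum_{x=0}^{d-1}\big(\tau_d-2\tau_{d_x}+(d_x-x)(\tau_{2x+2}-\tau_{2x})\big),\qquad g_0=0.
\]

\textbf{Step 4: Evaluate $g_d$.}
Let $h=\lfloor d/2\rfloor$ and $\delta=\tau_d-\tau_{d-1}$, and compare $g_d$ with $g_{d-1}$. Each term with $x<h$ grows by $\delta$. Each term with $h\le x\le d-2$ grows by $\tau_{2x+2}-\tau_{2x}-\delta$. The new term, with $x=d-1$, is $\tau_{2d}-\tau_{2d-2}-\tau_d$. For either parity of $d$, this gives
\[
g_d-g_{d-1}=\tau_{2d}-\tau_d-\tau_{2h}+(2h+1-d)\delta=\tau_{2d}-\tau_d-\tau_{d-1}.
\]
Let $I_\sigma$ be the set of integers $i$ with $\sigma/2<i\le\sigma$. It has $(d-\lfloor\sigma/2\rfloor)_+-(d-\sigma)_+$ elements that are at most $d$. So an exponent $\sigma$ contributes
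\[
(2d-\sigma)_+-(d-\sigma)_+-(d-1-\sigma)_+=\#\{i\in I_\sigma:i\le d\}+\#\{i\in I_{\sigma+1}:i\le d\}
\]
to $g_d-g_{d-1}$. Summing these differences, we obtain
\begin{equation}\label{eq:g}
g_d=\sum_{l=1}^n\Big(\sum_{i\in I_{\sigma_l}}(d+1-i)_++\sum_{i\in I_{\sigma_l+1}}(d+1-i)_+\Big).
\end{equation}

\textbf{Step 5: Sum over $d$.}
Multiply \eqref{eq:rho} by $\lambda_d\ge0$, sum over $d\ge1$, and use Fact~\ref{fac:weights}. The left side becomes $\sum_iw_ir_i$. The coefficient of $\varepsilon_x$ in \eqref{eq:rho} is $(d-x)_+-(d-2x-1)_+$, which becomes
\[
w_{x+1}-w_{2x+2}=\tfrac12(w_{2x+1}+w_{2x+3}).
\]
These numbers are positive and decrease with $x$. The sequence $\varepsilon_x$ has finite support and nonnegative partial sums, so its total contribution is nonnegative by summation by parts. Using \eqref{eq:g}, we conclude that
\[
\sum_iw_ir_i\ge\sum_{d\ge1}\lambda_dg_d=\sum_{l=1}^n(\eta_{\sigma_l}+\eta_{\sigma_l+1})\ge n.
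\]

\textbf{Sharpness.}
Since $\phi(0)=\phi(1)=0$, we have $\sum_{i\ge1}w_i(x-i)_+=\phi(x)$ for all integers $x\ge0$. For the block of size $m$ in Lemma~\ref{lem:lower}, this gives $\sum_iw_ir_i=\phi(2m)-2\phi(m)=m$. Both sides of the inequality are additive under direct sums, which proves the equality statement. Next,
\[
\gamma_k\le\sum_{i=1}^kw_i=\phi(k+1)-\phi(k)=\tfrac12\log_2(k+1)+\tfrac k2\log_2(1+1/k),
\]
and the last term is less than $\frac12\log_2e<0.73$. Finally, Part 2 of Lemma~\ref{lem:lower} with $h=\lfloor\log_2(k+1)\rfloor-1$ gives $\gamma_k\ge1+h/2>\frac12\log_2(k+1)$.
\end{proof}

\begin{remark}
Without termination, our results give a worst-case ratio of order $\log k$, but they place the constant in front of $\log_2k$ only between $\frac12$ and $18$. Also, the examples in Lemma~\ref{lem:lower} have $r$ comparable to $k$. We do not determine the largest accumulated rank when $k$ is superpolynomial in $r$.
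\end{remark}

\subsection{Sums over non-consecutive orders}

One might expect the logarithmic law to come from a few row and column directions shared by all the adapters. Every linear combination of the adapters would then have rank $O(r\log k)$. This is false, even for coefficients in $\{0,1\}$.

\begin{lemma}[negative result]\label{lem:sparse}
Let $r\ge1$ and $k=r^2$. There is a cascade that terminates at $k$, has $r_i\le r$ for all $i$, and satisfies
\[
\rank\big(L_1+L_{r+1}+L_{2r+1}+\dots+L_{(r-1)r+1}\big)=\frac{r(r+1)}2>\frac12\,r\sqrt k.
\]
\end{lemma}

\begin{proof}
Let $v(t)$ be the row vector $[t^j/j!]_{0\le j<k}$. Let $L_1$ have the $r(r+1)/2$ rows
\[
t^p\,v^{(a+p)}(t),\qquad a,p\ge0,\quad a+p<r,
\]
padded with zero rows to size $k\times k$. All entries have degree less than $k$, so the cascade terminates at $k$. By the Leibniz rule, the $j$-th derivative of each row lies in the span of $v^{(j)}(t),\dots,v^{(j+r-1)}(t)$. Hence $r_{j+1}\le r$.

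At $t=0$, the $j$-th derivative of row $(a,p)$ is $p!\binom jp v^{(j+a)}(0)$. So row $(a,p)$ of the sum in the statement, at $t=0$, is
\[
p!\sum_{l=0}^{r-1}\binom{lr}p\,\mathbf e_{lr+a},
\]
where $\mathbf e_0,\dots,\mathbf e_{k-1}$ is the standard basis. Rows with different $a$ have disjoint supports. For fixed $a$, the rows list the values at $l=0,\dots,r-1$ of polynomials of distinct degrees $p<r$, so they are independent.
\end{proof}

\subsection{Data structure for range queries on a cascade}

Let $\Tmat(a,b,c)$ be the time to multiply an $a\times b$ matrix by a $b\times c$ matrix. For $k$ arbitrary adapters of rank $r$, the segment tree of \cite{song} uses $O(kn^2)$ space. On a batch of $b$ vectors, its worst-case query bound is $O(\min\{\Tmat(n,n\log k,b),\,k\,\Tmat(n,r,b)\})$. If the adapters are exactly those of a cascade, Theorem~\ref{thm:general} replaces a factor $n$ by $r$ in the space and in the first query bound. We count exact arithmetic operations.

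\begin{theorem}[linear-space range queries]\label{thm:ds}
Let $k\ge2$, consider a cascade with $r_1,\dots,r_k\le r$, and fix $t$. There is a data structure of size $O(knr)$ with the following operations.
\begin{enumerate}
\item \textsc{Init} receives factorizations $L_i(t)=A_iB_i$ with $A_i,B_i^\top\in\R^{n\times r}$, for $1\le i\le k$. It takes $O(knr^2\log k)$ time.
\item \textsc{Query}$(i_-,i_+,X)$ receives $X\in\R^{n\times b}$ and returns $\sum_{i=i_-}^{i_+}A_iB_iX$. It takes $O(\Tmat(n,r\log k,b))$ time.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell=\lceil\log_2k\rceil$ and $S_0=0$. We store the input factors, together with a rank factorization of each checkpoint $S_{j\ell}(t)$ with $1\le j\le k/\ell$.

\textbf{Space.}
Each checkpoint has rank $O(r\ell)$ by Theorem~\ref{thm:general}. The total size is $O(knr+(k/\ell)\cdot nr\ell)=O(knr)$.

\textbf{Initialization.}
A checkpoint is the previous checkpoint plus $\ell$ adapters. Concatenating their factors writes it as $UV$ with inner dimension $p=O(r\ell)$. By Gaussian elimination, compute rank factorizations $U=U_1U_2$ and $U_2V=V_1V_2$. Then $(U_1V_1)V_2$ is a rank factorization of $UV$. This takes $O(np^2)$ time per checkpoint, and $O(knr^2\ell)$ time in total.

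\textbf{Query.}
The required matrix is $S_{i_+}(t)-S_{i_--1}(t)$. Each of its two terms is a checkpoint, or zero, plus fewer than $\ell$ adapters. Concatenation writes the difference as $UV$ with inner dimension $p=O(r\ell)$. We return $U(VX)$, in time $\Tmat(p,n,b)+\Tmat(n,p,b)=O(\Tmat(n,r\log k,b))$.
\end{proof}

\end{document}
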